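\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\qed}{\hfill \rule{7pt}{7pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Two Characterizations of Fixed-path Mechanisms for Constrained Rationing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Bochet et al.~\cite{bims}, suppliers and demanders with single-peaked preferences trade without money along the links of a bipartite graph. Preferences and links are both private. Chandramouli and Sethuraman~\cite{cs11} proved that the egalitarian mechanism is peak group strategyproof. They asked whether this property yields a characterization with a weaker equity requirement, and which mechanisms are strategyproof in both links and peaks.

We answer the first question, and answer the second within the class of {\em twin consistent} mechanisms. In this class, two agents with identical reports divide their joint transfer in a way that depends only on its size and on their common preference. We take link strategyproofness to mean that hiding or inventing links does not pay, however the transfers are routed. Our main result is that a twin consistent mechanism is Pareto optimal, voluntary, link strategyproof and peak group strategyproof if and only if it is Megiddo's algorithm run along a fixed monotone path. This holds for any fixed population with at least two agents on each side. When the population may vary, individual strategyproofness is enough, provided that splitting an agent in two does not affect the other side of the market. In either setting, equal treatment of agents with identical reports singles out the egalitarian mechanism, which extends the theorem of Sprumont and Ching to networks. An example shows that this fails if we assume neither group strategyproofness nor invariance to splitting.
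\end{abstract}

\newpage

\section{Introduction}

When one commodity is divided among agents with single-peaked preferences, the uniform rule is the only efficient and strategyproof rule that treats identical agents equally (Sprumont~\cite{spr}, Ching~\cite{ching}). The equity requirement in this theorem says nothing about agents who differ. How they are treated is dictated by incentives.

Bochet et al.~\cite{bims} extend the uniform rule to markets in which a supplier and a demander can trade only if they are linked. They characterize the resulting {\em egalitarian} mechanism by Pareto optimality, voluntary trade, strategyproofness and a much stronger equity requirement: two agents with the same preference must be treated as equally as feasibility allows, {\em whatever their links}. This rules out by assumption any reward for being well connected. Chandramouli and Sethuraman~\cite{cs11} show that the egalitarian mechanism is peak group strategyproof, and ask whether that property allows the efficiency or the equity requirement to be weakened. They also ask for a description of the mechanisms that are strategyproof in both links and peaks.

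We show that it is enough to specify how a mechanism treats {\em twins}, that is, agents on the same side with the same preference and the same links. A mechanism is {\em twin consistent} if twins divide their joint transfer in a way that depends only on its size and on their preference. The division need not be equal. Our main result is that a Pareto optimal, voluntary, strategyproof and twin consistent mechanism must be a {\em fixed-path mechanism} if either of the following holds:
\begin{itemize}
\item the population may vary, and splitting an agent in two does not affect the other side (Theorem~\ref{th:var});
\item the population is fixed, with at least two agents on each side, and the mechanism is peak group strategyproof (Theorem~\ref{th:fix}).
\end{itemize}
A fixed-path mechanism raises the transfers on each side along a prescribed monotone path, and freezes a group when it exhausts its partners. The egalitarian, weighted egalitarian and priority mechanisms are examples. Conversely, every fixed-path mechanism has all of these properties (Theorem~\ref{th:suff}). We do not assume continuity, resource monotonicity, or that only peaks matter.

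If twins are treated equally, only the egalitarian mechanism remains. This settles the first question of~\cite{cs11}. Individual strategyproofness alone would not have been enough (Theorem~\ref{th:ex}). Our answer to the second question is limited to twin consistent mechanisms. As in~\cite{cs11}, a mechanism prescribes net transfers and not their routing, so we require link strategyproofness for every routing. The proofs depend on this.

We briefly discuss the closest earlier work. Fixed-path rules for a single resource are due to Moulin~\cite{m99}, who characterizes them using strategyproofness, consistency and resource monotonicity; see also~\cite{bjn}. The algorithm that extends them to networks is that of Megiddo~\cite{meg}, Brown~\cite{brown} and Fujishige~\cite{fuj}. Szwagrzak has shown that a closely related family of rules is peak group strategyproof (see the account in~\cite{cs13}). Our contribution is thus the necessity part of the characterizations. The other characterizations of the egalitarian mechanism that we know~\cite{bim,fs} use axioms that compare agents with different links. On a {\em fixed} convex feasible set, Moulin~\cite{m17} shows that efficiency, group strategyproofness and fairness typically admit many rules. He and Chen~\cite{chen} obtain uniqueness for fully symmetric division problems. Private links are what give uniqueness on asymmetric networks. Maya and Nisan~\cite{mn} characterize truthful cake cutting for two agents who desire intervals at opposite ends of the cake. For indivisible goods with binary values, Brandl et al.~\cite{bst} characterize the leximin rule by axioms that include strategyproofness and envy-freeness up to one good. Our proofs borrow two devices: Ching's induction on the number of agents who report a common preference, and the misreport in which an agent asks only for part of what she already receives~\cite{mn,bv}.

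\section{Models and Notation}

A {\em problem} $(G,R)$ consists of finite sets $S$ of suppliers and $D$ of demanders, a graph $G\subseteq S\times D$, and a profile $R$ of single-peaked preferences over $\mathbb{R}_+$. The peak of supplier $i$ is $s_i\ge0$, and that of demander $j$ is $d_j\ge 0$. We write $f(T)$ for the set of demanders linked to $T\subseteq S$, and $x_T$ for $\sum_{i\in T}x_i$. A {\em flow} $\varphi\in\mathbb{R}_+^G$ {\em implements} the transfers $x_i=\sum_j\varphi_{ij}$ and $y_j=\sum_i\varphi_{ij}$. We say that $i$ {\em serves} $j$ if $\varphi_{ij}>0$, and that $j$ is {\em full} if $y_j=d_j$. An agent is {\em rationed} if her transfer is below her peak.

A {\em mechanism} assigns to each problem transfers $z=(x,y)$ that some flow implements. In the {\em fixed-population model}, $S$ and $D$ are given. In the {\em variable-population model}, they range over the finite subsets of two infinite sets. We use the following properties. Those stated for suppliers are also required with the two sides interchanged.

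\begin{itemize}
\item {\em Pareto optimal}: no flow makes every agent weakly better off and some agent strictly better off.
\item {\em Voluntary}: every agent weakly prefers her transfer to $0$.
\item {\em Peak strategyproof}: no agent gains by misreporting her preference. {\em Peak group strategyproof}: no coalition can misreport its preferences so that all members weakly gain and one strictly gains.
\item {\em Link strategyproof}: if $G'$ differs from $G$ only in the links of supplier $i$, and $\varphi$ is any flow implementing $z(G',R)$, then $i$ weakly prefers $x_i(G,R)$ to $\sum_{j:(i,j)\in G}\varphi_{ij}$.
\item {\em Twin consistent}: for a given $S$, whenever suppliers $i$ and $k$ are twins, $x_i$ is determined by $x_i+x_k$ and their common preference. The rule may depend on the names $i$ and $k$.
\item {\em Symmetric}: twins are indifferent between their two transfers.
\item {\em Split invariant} (variable population only): $x$ is unchanged when a demander $j$ is replaced by two new demanders who have her links and whose peaks add up to $d_j$.
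\end{itemize}

A mechanism is {\em strategyproof} if it is both peak and link strategyproof. In the definition of link strategyproofness, flow on an invented link is simply lost to the agent. The proof of Theorem~4 in~\cite{cs11} evaluates misreports in the same way, and a similar definition is used in~\cite{abm}.\footnote{We do not rely on that theorem, which fails for coalitions with an indifferent member. Let demanders $a$ and $b$ have peaks $10$ and $5$. Supplier 1 has peak $1$ and both links; suppliers 2 and 3 have large peaks and are linked only to $a$ and only to $b$, respectively. If supplier 1 hides her link to $a$, the egalitarian transfers change from $(1,9,5)$ to $(1,10,4)$.}

A flow is {\em admissible} if no transfer exceeds the agent's peak. A {\em max-flow} is an admissible flow of largest total. A vector $x$ is {\em attainable} if it is the vector of supplier transfers of an admissible flow. By Hall's theorem, a vector $0\le x\le s$ is attainable if and only if $x_T\le d_{f(T)}$ for all $T$. We call $T$ {\em tight} if equality holds. Supplier $h$ is {\em reachable} from $k$ in a flow if there is a sequence $k=h_0,\ldots,h_m=h$ in which each $h_t$, $t\ge1$, serves a demander linked to $h_{t-1}$. We use three standard facts.

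\begin{itemize}
\item[(F1)] The difference of two flows decomposes into cycles and paths whose links alternately gain and lose flow. Every agent whose transfer differs is an end of such a path. The transfers of the two ends change in opposite directions if they are on the same side, and in the same direction otherwise. Either flow can be moved slightly toward the other along any one path.
\item[(F2)] In a max-flow, the suppliers reachable from a rationed supplier form a tight set.
\item[(F3)] If $T$ is tight in two admissible flows, then $T$ alone fills $f(T)$ in both. So the flows can be exchanged on the links of $T$ without changing the transfer of any agent outside $T$.
\end{itemize}

\section{Fixed-path Mechanisms}

\subsection{Definition}

A {\em path} for $S$ is a family of continuous nondecreasing functions $w_i:[0,1]\to[0,\infty]$, $i\in S$, with $w_i(0)=0$ and $w_i(1)=\infty$. Fix a path and put $m_i(\lambda)=\min\{s_i,w_i(\lambda)\}$.

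Given a {\em level} $\pi_j\in[0,1]$ for each demander, let the level of supplier $i$ be $\rho_i=\max_{j\in f(i)}\pi_j$, or $0$ if she has no links. A {\em level system} $(\psi,\pi)$ consists of an admissible flow and levels such that
\begin{itemize}
\item[(L1)] each supplier $i$ sends $m_i(\rho_i)$;
\item[(L2)] each supplier $i$ serves only demanders of level $\rho_i$;
\item[(L3)] every demander of level less than $1$ is full.
\end{itemize}
We write $S_\lambda=\{i:\rho_i\le\lambda\}$ and $D_\lambda=\{j:\pi_j\le\lambda\}$, so that $f(S_\lambda)\subseteq D_\lambda$.

\begin{lemma}\label{lem:exist}
If $m(\lambda_0)$ is attainable, there is a level system with $\pi_j\ge\lambda_0$ for all $j$. In particular, every problem has a level system.
\end{lemma}

\noindent{\bf Proof.}
We use induction on $|S|$. Let $\lambda\ge\lambda_0$ be the largest value for which $m(\lambda)$ is attainable, say by the flow $\psi$. If $\lambda=1$, give every demander level $1$. Otherwise, by Hall's theorem and continuity, some nonempty set $X$ is tight in $\psi$. Give $f(X)$ level $\lambda$ and keep $\psi$ on the links of $X$. In the problem without $X$ and $f(X)$ the vector $m(\lambda)$ is still attainable, so the induction hypothesis applies to it. The two parts together form a level system. The only case to check is that of a supplier $i$ with no link in her own part; she has $m_i(\lambda)=0$ and $\rho_i\le\lambda$, so (L1) holds for her.
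\qed

\begin{lemma}\label{lem:levels}
Let $(\psi,\pi)$ be a level system with supplier transfers $e$.
\begin{itemize}
\item[(a)] For $\lambda<1$ we have $e_{S_\lambda}=d_{D_\lambda}$, so $S_\lambda$ is tight. Moreover, $\psi$ is a max-flow.
\item[(b)] Any admissible flow with supplier transfers $e$ forms a level system with $\pi$.
\item[(c)] Let $(\psi',\pi')$ be a level system for a problem that differs at most in the links and preference of supplier $i$. If $e_i<s_i$, then $\psi'$ carries at most $e_i$ on the original links of $i$.
\end{itemize}
In particular, all level systems of a problem have the same supplier transfers.
\end{lemma}

\noindent{\bf Proof.}
For $\lambda<1$, the demanders in $D_\lambda$ are full and are served only by $S_\lambda$. The suppliers of level less than $1$ therefore form a tight set, and all the others are at their peaks. This proves (a). In any admissible flow with supplier transfers $e$, the set $S_\lambda$ must fill $D_\lambda$ for each $\lambda<1$, which gives (b).

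For (c), let $C=\{j:\pi'_j>\pi_j\}$. These demanders are full in $\psi$. Suppose a supplier $h\ne i$ serves $C$ in $\psi$. Then $\rho'_h>\rho_h$, so she sends at least $e_h$ in $\psi'$. Each demander $j$ she serves in $\psi'$ has $\pi'_j=\rho'_h>\rho_h\ge\pi_j$, and so lies in $C$. Thus every $h\neq i$ sends at least as much to $C$ in $\psi'$ as in $\psi$, and hence $i$ sends at most $e_i$ to $C$ in $\psi'$. If $\rho'_i>\rho_i$, every original partner that $i$ serves in $\psi'$ lies in $C$, and (c) follows. If $\rho'_i\le\rho_i$, her whole transfer in $\psi'$ is at most $w_i(\rho_i)=e_i$.

For the last statement, apply (c) in both directions to two level systems of the same problem.
\qed

\medskip
A {\em fixed-path mechanism} is given by a path for each set $S$ and a path for each set $D$. The suppliers receive the transfers $x=e$ of Lemma~\ref{lem:levels}, and the demanders receive the transfers $y$ defined in the same way with the sides interchanged. One flow implements both. Indeed, let $T$ be the set of suppliers of level less than $1$. In every max-flow $T$ is tight and the other suppliers are at their peaks. By (F3) we may take a max-flow with demander transfers $y$ and replace it by $\psi$ on the links of $T$.

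When $w_i(\lambda)=\lambda/(1-\lambda)$ for all agents, the proof of Lemma~\ref{lem:exist} is the algorithm that defines the egalitarian mechanism in~\cite{bims,cs11}. Multiplying the $w_i$ by positive constants gives the weighted versions. Letting them rise to infinity one at a time gives the priority mechanisms.

\subsection{Strategyproofness}

\begin{theorem}\label{th:suff}
Every fixed-path mechanism is Pareto optimal, voluntary, link strategyproof, peak group strategyproof and twin consistent. In the variable-population model it is also split invariant.
\end{theorem}

\noindent{\bf Proof.}
No transfer exceeds a peak, so the mechanism is voluntary. A Pareto improvement could only raise the transfers of rationed agents, and (F1) would then give an augmenting path for a max-flow. Link strategyproofness follows from Lemma~\ref{lem:levels}(b) and (c). Twins $i$ and $k$ have a common level $\lambda$, and $m_i(\lambda)$ and $m_k(\lambda)$ are nondecreasing, so their sum determines both. If a demander is split, we obtain a level system for the new problem by giving her level to both pieces and dividing her flow between them.

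Now suppose a coalition changes the outcome from $z$ to $z'\ne z$ by misreporting preferences, and no member loses. Let $\varphi$ and $\varphi'$ implement the two outcomes. An agent whose transfer rises is rationed at $z$. An agent whose transfer falls is not a member, and so is rationed at $z'$. Take a path as in (F1). If its ends were on opposite sides, it would augment one of the two max-flows. So we may assume that its ends are suppliers $i$ and $k$ with $x'_i>x_i$ and $x'_k<x_k$. By (L1), $\rho'_i>\rho_i$ and $\rho'_k<\rho_k$. The path shows that $k$ is reachable from $i$ in $\varphi$, and $i$ from $k$ in $\varphi'$. By Lemma~\ref{lem:levels}(b) and (L2), $\rho_k\le\rho_i$ and $\rho'_i\le\rho'_k$. Together these give $\rho_i<\rho'_i\le\rho'_k<\rho_k\le\rho_i$, a contradiction.
\qed

\section{The Structure of Strategyproof Mechanisms}

Throughout this section we fix a Pareto optimal, voluntary and strategyproof mechanism, in either model, and a set $S$ of suppliers. Call a supplier's preference {\em greedy} if its peak exceeds the total demand $d_D$. The first lemma collects facts that go back to~\cite{spr,bims}.

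\begin{lemma}\label{lem:cap}
\begin{itemize}
\item[(a)] Every outcome is implemented by a max-flow.
\item[(b)] If $R^*$ is greedy, then $x_i(G,R)=\min\{s_i,\;x_i(G,(R^*,R_{-i}))\}$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
(a) Suppose agent $v$ has peak $p$ and $z_v>p$. Let $z'$ be the outcome when she reports a preference with peak $p$ that ranks $0$ above $z_v$. As the mechanism is voluntary, $z'_v<z_v$. As it is peak strategyproof, $z'_v<p$. By (F1) there is a path from $v$ to another agent $u$. Moving either outcome slightly toward the other along this path helps $v$. At least one of the two moves also helps $u$, contradicting Pareto optimality. So the flow is admissible. It is a max-flow because an augmenting path would help both of its ends.

(b) If two preferences of $i$ yield transfers that are both at most both peaks, peak strategyproofness forces these transfers to be equal. Let $b$ be her transfer under $R^*$. If $b\le s_i$, it follows that $x_i=b$. Suppose $b>s_i$ and $x_i<s_i$. A preference with peak $s_i$ that ranks $b$ above $x_i$ also yields $x_i$, and with that preference $i$ gains by reporting $R^*$. So $x_i=s_i$.
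\qed

\medskip
By (F3), link strategyproofness can be applied without knowing the demanders' transfers:
\begin{itemize}
\item[($*$)] Let $G'$ differ from $G$ only in the links of $i$, and let $\varphi$ be an admissible flow in $G'$ with supplier transfers $x(G',R)$. If $i$ belongs to a set that is tight in $\varphi$, then $x_i(G,R)\ge\sum_{j:(i,j)\in G}\varphi_{ij}$.
\end{itemize}

We next extract a path from the mechanism. Say that a path $w$ {\em fits} the mechanism if the following never happens: suppliers $i$ and $k$ are twins with a greedy preference, and $x_i>w_i(\lambda)$ and $x_k<w_k(\lambda)<\infty$ for some $\lambda$.

\begin{lemma}\label{lem:path}
If the mechanism is symmetric, the egalitarian path fits it. If the mechanism is twin consistent, and $|D|\ge2$ in the fixed-population model, then some path fits it.
\end{lemma}

\noindent{\bf Proof.}
Under symmetry, Lemma~\ref{lem:cap}(a) implies that twins receive equal transfers, which gives the first claim. Assume twin consistency. In the problems constructed below, agents who are not mentioned have no links and peak $0$.

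Suppose greedy twins $i$ and $k$ send $c$ in total. They divide $c$ as they would if they were linked to a single demander with peak $c$. In that problem, by Lemma~\ref{lem:cap}, replacing either supplier's preference by another greedy one changes neither transfer. So the division is a function $(\theta_{ik}(c),\theta_{ki}(c))$ of $c$ alone.

These functions are nondecreasing. Take demanders $a$ and $b$ with peaks $c$ and $\varepsilon$, and give $i$ and $k$ a common greedy preference. In $G_0$ both are linked to $a$; the graph $G_1$ adds the link $(i,b)$; and $G_2$ adds $(k,b)$ as well. In $G_1$ supplier $i$ fills $b$, so link strategyproofness gives $x_i(G_1)-\varepsilon\le x_i(G_0)$, or equivalently $x_k(G_0)\le x_k(G_1)$. As $k$ cannot gain by hiding a link,
$$\theta_{ki}(c)=x_k(G_0)\le x_k(G_1)\le x_k(G_2)=\theta_{ki}(c+\varepsilon).$$
Since $\theta_{ik}(c)+\theta_{ki}(c)=c$, both functions are also continuous.

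For $T\subseteq S$, call $q\in\mathbb{R}_+^T$ {\em balanced} if $q_i=\theta_{ik}(q_i+q_k)$ for all distinct $i,k\in T$. Restrictions and limits of balanced vectors are balanced. By monotonicity, any two balanced vectors on $T$ are comparable coordinatewise. Linking $T$ to a single demander with peak $c$, with a common greedy preference, produces a balanced vector with total $c$. So there is exactly one, $q^T(c)$, and it is nondecreasing and continuous in $c$.

Follow $q^S(c)$ as $c$ goes from $0$ to $\infty$. Let $T\subsetneq S$ be the set of coordinates that stay bounded. If $T$ is nonempty, their limit is $q^T(c_1)$ for some $c_1$. Continue along $q^T(c)$ from $c_1$, holding the other coordinates at $\infty$, and repeat. After at most $|S|$ stages all coordinates are infinite. Parametrizing the stages by consecutive subintervals of $[0,1]$ gives a path $w$ whose finite coordinates always form a balanced vector. Greedy twins receive a balanced vector too, so $w$ fits.
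\qed

\medskip
Fix a path that fits the mechanism, and let $e$ denote the supplier transfers it defines. Call a problem {\em bad} if $x\ne e$. Our goal is to show that there are no bad problems.

Given a level system, call supplier $i$ {\em complete} if $f(i)=D_{\rho_i}$. To {\em complete} her is to link her to all of $D_{\rho_i}$. The level system remains valid when this is done, so $e$ does not change.

\begin{lemma}\label{lem:complete}
If $\rho_i<1$ and the problem obtained by completing $i$ is not bad, then $x_i=e_i$.
\end{lemma}

\noindent{\bf Proof.}
In the completed problem $i$ receives $e_i$, and she cannot gain by hiding links, so $x_i\le e_i$. The flow $\psi$ has the supplier transfers of the completed problem and uses only original links, and $i$ lies in the tight set $S_{\rho_i}$. So $x_i\ge e_i$ by ($*$).
\qed

\medskip
We now fix the total demand and a greedy preference $R^*$, and call a supplier {\em active} if she reports $R^*$. An active supplier is always rationed, so $e_i=w_i(\rho_i)<\infty$ and $\rho_i<1$. A bad problem with a level system is {\em critical} if it ceases to be bad whenever one more supplier is made active, and whenever an incomplete active supplier is completed.

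\begin{lemma}\label{lem:critical}
In a critical problem with level system $(\psi,\pi)$ there are complete active suppliers $i$ and $k$ with
$$x_i>e_i,\qquad x_k<e_k,\qquad \rho_k<\rho_i.$$
Moreover, there is an admissible flow $\varphi$ with supplier transfers $x$ in which $i$ serves a demander of level $\rho_k$, and $\varphi_{ij}\ge\psi_{ij}$ for all $j$.
\end{lemma}

\noindent{\bf Proof.}
Call $h$ a {\em winner} if $x_h>e_h$ and a {\em loser} if $x_h<e_h$. By Theorem~\ref{th:suff}, Lemma~\ref{lem:cap}(b) holds for $e$ as well as for $x$. So criticality gives $x_h=e_h$ for every supplier who is not active. Lemma~\ref{lem:complete} gives the same for every incomplete active supplier. Thus all winners and losers are complete and active. Those of the same level are greedy twins, and the path fits, so no level contains both a winner and a loser.

By Lemmas~\ref{lem:levels}(a) and~\ref{lem:cap}(a), we have $x_S=e_S$ and
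\begin{equation}\label{eq:partial}
x_{S_\lambda}\;\le\; d_{D_\lambda}\;=\;e_{S_\lambda}\qquad\text{for all }\lambda<1.
\end{equation}
So there is a winner. Let $i$ be a winner of lowest level. By (\ref{eq:partial}) there is a loser $k$ with $\rho_k\le\rho_i$, and hence $\rho_k<\rho_i$.

To construct $\varphi$, start from $\psi$ and let each loser $h$ withdraw $e_h-x_h$ units of flow. This frees capacity at demanders of her own level. Then take the winners in increasing order of level, beginning with $i$, and let each winner $h$ send $x_h-e_h$ more units to freed capacity in $D_{\rho_h}$. She has the links because she is complete. Enough capacity remains by (\ref{eq:partial}), whatever the earlier winners chose. In particular, $i$ may take some of the capacity freed by $k$.
\qed

\section{The Variable-population Model}

In Lemma~\ref{lem:critical} the winner and the loser have different levels, so the treatment of twins does not constrain them. Splitting demanders lets the winner move down to the loser's level while keeping part of her gain.

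\begin{theorem}\label{th:var}
In the variable-population model, a mechanism is Pareto optimal, voluntary, strategyproof, split invariant and twin consistent if and only if it is a fixed-path mechanism. With symmetry in place of twin consistency, these properties characterize the egalitarian mechanism.
\end{theorem}

\noindent{\bf Proof.}
Sufficiency is Theorem~\ref{th:suff}, and the egalitarian mechanism is clearly symmetric. For necessity it is enough to treat the suppliers. Fix $S$, take the path given by Lemma~\ref{lem:path}, and suppose some problem is bad. We consider only problems with the same $S$ and the same total demand.

The {\em signature} of a level system is the sequence $(n_1,n_2,\ldots)$, where $n_t$ is the number of active suppliers at the $t$-th lowest of the levels held by active suppliers. There are finitely many signatures. Choose a bad problem and a level system with as many active suppliers as possible and, subject to this, with the lexicographically largest signature. As long as some incomplete active supplier can be completed with the problem remaining bad, complete her. This does not change the signature, and we end with a critical problem. Take $i$, $k$ and $\varphi$ from Lemma~\ref{lem:critical}. Put $\lambda=\rho_k$, and let $j^*$ be a demander of level $\lambda$ with $\varepsilon:=\varphi_{ij^*}>0$.

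We now split some demanders in two, allowing pieces with peak $0$. From each $j$ with $\psi_{ij}>0$, split off a piece with peak $\psi_{ij}\,w_i(\lambda)/w_i(\rho_i)$. Let $Z$ be the set of these pieces, so that $d_Z=w_i(\lambda)$. (If $w_i(\rho_i)=0$, then $Z$ is empty.) From $j^*$, split off a piece $j^\circ$ with peak $\varepsilon$. All pieces inherit their levels. Divide the two flows among the pieces so that $i$ alone fills $Z$ in $\psi$, and $i$ alone fills $Z\cup\{j^\circ\}$ in $\varphi$. Then $(\psi,\pi)$ is still a level system, and by split invariance the mechanism still selects $x$.

Let $H$ be the graph obtained by restricting the links of $i$ to $Z\cup\{j^\circ\}$. Supplier $i$ is rationed in the max-flow $\varphi$, so she lies in a tight set by (F2). Applying ($*$) with $H$ as the true graph,
\begin{equation}\label{eq:gain}
x_i(H,R)\;\ge\; w_i(\lambda)+\varepsilon .
\end{equation}

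We build a level system for $H$ from three parts.
\begin{itemize}
\item On $S_\lambda$ and $D_\lambda$, keep $\psi$ and $\pi$.
\item Give $Z$ level $\lambda$ and let $i$ fill it. Since $j^\circ$ also has level $\lambda$, supplier $i$ has level $\lambda$ and sends $w_i(\lambda)$, as (L1) requires.
\item In the problem formed by the remaining suppliers and demanders, $\psi$ attains transfers of at least $m(\lambda)$. By Lemma~\ref{lem:exist}, this problem has a level system with all demander levels at least $\lambda$. Each of its suppliers is linked to one of its demanders, and her other links lead to levels at most $\lambda$. So her level is the same in $H$.
\end{itemize}

It follows that $e_i(H,R)=w_i(\lambda)$, so $(H,R)$ is bad by (\ref{eq:gain}). It has the same active suppliers as before. The levels below $\lambda$ contain the same suppliers as before. Level $\lambda$, which contains the active supplier $k$, has lost no supplier and has gained $i$. The signature is therefore lexicographically larger, a contradiction.
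\qed

\medskip
By Theorem~\ref{th:suff}, the hypotheses of Theorem~\ref{th:var} imply peak group strategyproofness, although they concern only individual incentives.

Once Lemma~\ref{lem:cap}(a) is granted, the argument uses only the suppliers' incentives, and it changes no supplier's preference if all of them are active. So it also applies to the division of divisible goods among agents who simply want as much as possible of the goods they approve, as in~\cite{clpp}. There, leximin is the only rule for assigning utilities that is efficient, symmetric, split invariant and link strategyproof in our sense.

It matters that link strategyproofness covers invented links. With two suppliers, let $a_i$ be the total demand linked only to $i$, and $c$ the total demand linked to both. Give the demanders their egalitarian transfers, and for $\{i,k\}=S$ set
$$x_i=\min\Big\{s_i,\;a_i+\max\{c/2,\;c-(s_k-a_k)^+\}\Big\}.$$
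Each supplier first serves her own demanders, and the uniform rule then divides $c$. Use the egalitarian mechanism when $|S|\ne2$. Hiding links never pays, and all the other properties in Theorem~\ref{th:var} hold, including symmetry. Yet the mechanism is not egalitarian.

\section{The Fixed-population Model}

\subsection{Group Strategyproofness}

With a fixed population the winner cannot tailor her links. Group strategyproofness lets us adjust the peaks instead.

\begin{theorem}\label{th:fix}
In the fixed-population model with $|S|,|D|\ge2$, a mechanism is Pareto optimal, voluntary, link strategyproof, peak group strategyproof and twin consistent if and only if it is a fixed-path mechanism. With symmetry in place of twin consistency, these properties characterize the egalitarian mechanism, for all $S$ and $D$.
\end{theorem}

\noindent{\bf Proof.}
Again we need only prove necessity, for the suppliers. First note that if a supplier changes her preference and her own transfer stays the same, then all of $x$ stays the same. Otherwise some other supplier strictly prefers the larger of her two transfers, and the two of them form a profitable coalition at one of the two profiles.

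Take the path given by Lemma~\ref{lem:path}, and suppose some problem is bad. Keep the demanders' preferences fixed. Choose a bad problem with as many links as possible and, subject to this, with as many active suppliers as possible. It is critical for any level system. Take $i$, $k$ and $\varphi$ from Lemma~\ref{lem:critical}.

Let $T$ be the set of suppliers reachable from $k$ in $\varphi$, and let $F=f(T)$. By (F2), $x_T=d_F$. Since $k$ is complete and $i$ serves a demander of level $\rho_k$, we have $i\in T$. Supplier $i$ is linked to a demander of level $\rho_i>\rho_k$, so
\begin{equation}\label{eq:missing}
f(k)\ne F.
\end{equation}

Choose $\varepsilon>0$ smaller than $e_k-x_k$, than $x_i-e_i$, and than every positive entry of $\varphi$. One supplier at a time, change the peaks to $s'_k=x_k+\varepsilon$ and $s'_h=x_h$ for $h\ne k$. By Lemma~\ref{lem:cap}(b), no change affects the transfer of the supplier who makes it. So the mechanism still selects $x$ in the new problem.

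We now find a level system for the new problem. Let $M(\lambda)=\sum_{h\in T}\min\{s'_h,w_h(\lambda)\}$. Since $w_i(\rho_k)\le e_i$,
$$M(\rho_k)\;\le\; d_F+\varepsilon-(x_i-e_i)\;<\;d_F\;<\;d_F+\varepsilon\;=\;M(1).$$
So $M(\lambda)=d_F$ for some $\lambda\in(\rho_k,1)$. Put $e'_h=\min\{s'_h,w_h(\lambda)\}$ for $h\in T$, and $e'_h=x_h$ otherwise. Since $w_k(\lambda)\ge e_k$, we have $e'_k=x_k+\varepsilon$. The other members of $T$ have $e'_h\le x_h$, with a total decrease of $\varepsilon$. They are all reachable from $k$, so rerouting $\varepsilon$ units of $\varphi$ along the corresponding paths attains $e'$. Give $F$ level $\lambda$ and all other demanders level $1$. This is a level system: the members of $T$ have level $\lambda$ and fill $F$, and any other supplier either has peak $0$ or sends her peak to demanders of level $1$.

By (\ref{eq:missing}), completing $k$ in this level system adds a link. By our choice of the graph, the completed problem is not bad. Lemma~\ref{lem:complete} now gives $x_k=e'_k=x_k+\varepsilon$, a contradiction.
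\qed

\medskip
In the symmetric case this proof uses link strategyproofness only through Lemma~\ref{lem:complete}. It is then enough to rule out gains from those misreports whose outcome can be implemented entirely on true links.

\subsection{Individual Strategyproofness}

With a single demander, individual strategyproofness is enough for the characterization of Sprumont and Ching. This is not so on a network.

\begin{theorem}\label{th:ex}
With four suppliers and three demanders, there is a Pareto optimal, voluntary, strategyproof and symmetric mechanism that is not egalitarian.
\end{theorem}

\noindent{\bf Proof.}
Let $S=\{1,2,3,4\}$ and $D=\{a,b,c\}$, and let $e$ denote the egalitarian supplier transfers. Call a problem {\em special} if $(d_a,d_b,d_c)=(2,6,14)$ and
$$f(1)=f(2)=\{a\},\qquad f(3)=\{a,b\},\qquad f(4)\supsetneq\{c\}.$$
For a special problem, put $\gamma=\min\{(s_3-6)^+,(s_4-14)^+,1/4\}$ and
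$$\beta(t)=\begin{cases}\max\{2-t,\,1+\gamma\}&\text{if }t\le1,\\ \max\{2-t,\,1-\gamma\}&\text{if }t>1.\end{cases}$$
The mechanism is egalitarian except on special problems with $\gamma>0$ and $s_1+s_2>2$, which we call {\em modified}. On these, the egalitarian mechanism fills all demanders, with $e_1+e_2=2$, $e_3=6$ and $e_4=14$. We keep the demanders full and set
\begin{equation}\label{eq:ex}
x_1=\min\{s_1,\beta(s_2)\},\qquad x_2=\min\{s_2,\beta(s_1)\}.
\end{equation}
If $\min\{s_1,s_2\}\le1$, then $x_1+x_2=2$, and we keep $x_3=6$ and $x_4=14$. Otherwise $x_1=1-\min\{s_2-1,\gamma\}$ and $x_2=1-\min\{s_1-1,\gamma\}$, and we set
$$x_3=6+\min\{s_1-1,\gamma\},\qquad x_4=14+\min\{s_2-1,\gamma\}.$$
These are the transfers of a max-flow, so the mechanism is Pareto optimal and voluntary. It is symmetric. At $s=(2,2,7,15)$ it gives $x_1=3/4$, whereas $e_1=1$.

The demanders always receive their egalitarian transfers, so by Lemma~\ref{lem:levels}(b) and (c) they cannot manipulate. It remains to check the suppliers.

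{\em Peaks.} Formula (\ref{eq:ex}) holds on all special problems, and $\beta$ does not depend on $s_1$ or $s_2$. So suppliers 1 and 2 cannot gain. If $s_1,s_2>1$ and $s_4>14$, then for every $s_3$,
$$x_3=\min\big\{s_3,\;6+\min\{s_1-1,\,s_4-14,\,1/4\}\big\}.$$
Otherwise $x_3=e_3$ for every $s_3$. So supplier 3 cannot gain, and the same argument applies to supplier 4.

{\em Links.} We need only consider misreports for which the true problem or the reported problem is modified. We use a consequence of (L1)--(L3): under the egalitarian mechanism, a rationed supplier linked to $j$ sends at least $d_j$ divided by the number of suppliers linked to $j$.

\begin{itemize}
\item {\em Supplier 1 (and likewise 2), true problem modified.} A useful misreport keeps $a$ and adds $b$ or $c$. Supplier 2 then sends $\min\{s_2,2\}$ to $a$. For otherwise she is rationed and another supplier serves $a$; then $b$ or $c$ has level at most $\rho_2$, and is filled by at most three suppliers who each send less than $2$, which is impossible. So supplier 1 sends at most $\min\{s_1,(2-s_2)^+\}\le x_1$ to $a$.

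\item {\em Supplier 1, reported problem modified.} The misreport is useless unless her true links include $a$, and then they also include $b$ or $c$. The truth gives her at least $\min\{s_1,2\}$.

\item {\em Supplier 3 or 4, true problem modified.} The truth gives her at least her egalitarian transfer, so reporting an unmodified problem does not help. Only supplier 4 can report another modified problem, and this leaves $x_4$ unchanged.

\item {\em Supplier 3, only the reported problem modified.} If she is truly linked to $c$, the truth gives her at least $\min\{s_3,7\}\ge x_3$. If her only link is to $b$, it gives her all of $d_b$. If her only link is to $a$, it gives her at least $1/2$, while the misreport lets her send at most $2-x_1-x_2\le1/2$ to $a$.

\item {\em Supplier 4, only the reported problem modified.} If her only link is to $c$, the truth gives her all of $d_c$. If she has links but none to $c$, it gives her at least $1/2$, while after the misreport she must fill $c$ and sends at most $1/4$ elsewhere.
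\end{itemize}
A supplier with no true links gains nothing from any report. This covers all cases.
\qed

\medskip
This mechanism is twin consistent, since twins receive equal transfers. It is not a fixed-path mechanism, since by Theorem~\ref{th:fix} the only symmetric one is egalitarian. Extending it by the egalitarian mechanism on all other populations shows that split invariance cannot be dropped from Theorem~\ref{th:var} either.

\section{Conclusions}

We have identified the Pareto optimal, voluntary, strategyproof and twin consistent mechanisms for the two-sided model of Bochet et al., assuming either peak group strategyproofness or split invariance. Under these hypotheses, the equity requirement of~\cite{bims} follows from equal treatment of twins.

Three questions remain open. The first is to describe the strategyproof mechanisms that are not twin consistent. Such mechanisms exist: give one supplier top priority, and let her transfer determine the priority order of the others. The second is to understand what becomes possible when the mechanism can dictate the routing, so that link strategyproofness is required for one flow only. The third concerns the matching model of Bogomolnaia and Moulin~\cite{bm}, in which all peaks equal $1$. There agents cannot be split and peaks cannot be changed, so neither of our arguments applies.

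\end{document}
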